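\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Per}{\mathrm{Per}}
\newcommand{\Z}{\mathbb{Z}}

\title{A Fixed-point Correspondence Theorem for\\ Linear-time Temporal Logic on Transition Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A formula of Linear-time Temporal Logic (LTL) is valid at a state of a serial transition system if it holds on all paths from that state, under all assignments of atoms to states. We ask when this second-order condition can be stated without quantifying over assignments or paths. Call a formula \emph{elastic} if it is a tautology or has a countermodel $uv^\omega$ for every sufficiently large length of $v$. Elasticity is decidable. All Next-free formulas, all safety formulas, and all Sahlqvist formulas of Li and Belardinelli are elastic. We prove that every elastic formula has a computable correspondent in first-order logic with least fixed points, correct on finite and infinite systems alike. The validity of a fixed elastic formula on finite systems is therefore decidable in polynomial time. Conversely, every non-elastic formula agrees on deterministic systems with some formula whose validity problem on finite systems is coNP-complete. Hence, unless P${}={}$NP, no criterion that depends only on deterministic systems covers more formulas. Finally, we show that it is decidable whether an LTL formula has a first-order correspondent in the language of the transition relation.
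\end{abstract}

\section{Introduction}

Correspondence theory asks what a modal axiom says about the structures on which it is valid. Validity quantifies over all assignments, so the immediate answer is a second-order condition. Sahlqvist's theorem \cite{Sahlqvist} turns it into a first-order condition when the axiom has a suitable shape, by substituting a minimal assignment for the atoms. For languages with recursion, the same method gives conditions in LFP, first-order logic with least fixed points \cite{Benthem06,BBH}.

Li and Belardinelli \cite{LB} raised the correspondence problem for LTL. They defined a class of Sahlqvist formulas, gave first-order conditions whose variables range over the infinite paths of a transition system, and asked for larger classes. One would also like conditions on the system itself, since even a finite system may have uncountably many paths. Here the method of minimal assignments meets an obstacle. The assignment needed to falsify a formula depends on the path, and a path that revisits a state must find the same atoms there. So the path and the assignment have to be eliminated together.

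\paragraph{Contribution.}
We eliminate both for a class of formulas defined by a single semantic condition. A formula is \emph{elastic} if it is a tautology or has countermodels $uv^\omega$ with $|v|=n$ for all sufficiently large $n$. All systems below are serial, and all correspondents are local and use only the transition relation and equality.
\begin{enumerate}[(1)]
\item Every elastic formula has a computable LFP correspondent, on systems of any cardinality (Theorem~\ref{thm:main}). Elasticity is decidable. It holds for the Sahlqvist formulas of \cite{LB}, for \emph{every} formula without Next, and for \emph{every} safety formula. No restriction on polarity or nesting is needed in the last two cases.
\item Every non-elastic formula agrees on deterministic systems with a formula whose validity problem on finite systems is coNP-complete (Theorem~\ref{thm:dichotomy}). Unless P${}={}$NP, the latter has no LFP correspondent, and (1) is the best possible criterion among those that depend only on deterministic systems.
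\item A formula has a first-order correspondent iff it is a tautology or is valid on only finitely many lassos. This is decidable (Theorem~\ref{thm:fo}).
\end{enumerate}
The fixed points in (1) cannot be replaced by a predicate for reachability, even for Sahlqvist formulas (Sec.~\ref{sec:example}). The conclusion of \cite{LB} asserts that Chagrova's undecidability theorem \cite{Chagrova} carries over to LTL. By (3), it does not carry over for correspondents in the language of the transition relation.

\paragraph{Related Work.}
The closest correspondence results, besides \cite{LB}, are those for the modal $\mu$-calculus \cite{BBH,BH}. They give LFP conditions for syntactic classes that admit minimal assignments. Van Benthem, ten Cate and Yang \cite{BCY} separate correspondence languages for modal logic on finite frames under complexity-theoretic assumptions. Quantification over assignments to states is known in verification as the \emph{structure semantics} \cite{Kupferman,Armoni,LLS}. There, a formula may also mention atoms with a given interpretation. In frame validity all atoms are quantified, so a formula cannot recognize any marked state. This is the main difficulty in (2).

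Our proofs draw on the theory of disjoint directed paths. The calculus of Sec.~\ref{sec:corr} adapts the dynamic programming of Johnson, Robertson, Seymour and Thomas for bounded directed tree-width \cite{JRST}. That algorithm extends the acyclic case of \cite{FHW}, which was expressed in fixed-point logic in \cite{KV}. Finite digraphs without long cycles are known to have bounded width \cite{Kintali,BJL}. We need a version that works on infinite graphs and does not choose a decomposition. The hardness proof borrows from \cite{FHW} the idea of two paths that run in opposite directions and force each other. Its use of turning numbers is related to the fact that strongly planar digraphs can be subdivided so as to have no even cycle \cite{RST}. We know of no earlier result giving (1), (2) or (3).

\paragraph{Structure of the Paper.}
Sec.~\ref{sec:prelim} fixes the semantics and the notion of correspondence, and Sec.~\ref{sec:elastic} introduces elastic formulas. Results (1), (2) and (3) are proved in Sec.~\ref{sec:corr}, \ref{sec:hard} and \ref{sec:fo} respectively.

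\section{Preliminaries: Linear-time Temporal Logic}\label{sec:prelim}

This section recalls LTL, defines correspondents, and describes refutations by means of automata.

\subsection{LTL: Syntax and Semantics}

Formulas are given by
\[
\phi ::= p \mid \top \mid \bot \mid \neg\phi \mid \phi\wedge\phi \mid \phi\vee\phi \mid X\phi \mid F\phi \mid G\phi \mid \phi\, U\phi .
\]
They have their usual meaning on infinite words over $\Sigma$, the power set of the finite set of atoms in use \cite{BK}. A \emph{countermodel} of $\phi$ is a word that does not satisfy it, and a \emph{tautology} is a formula without countermodels. Every other formula has a countermodel of the form $uv^\omega$. Each word $uv^\omega$ is the only model over $\Sigma$ of some formula: specify the first $|uv|$ letters and add $X^{|u|}G\bigwedge_p(p\leftrightarrow X^{|v|}p)$.

A \emph{transition system}, or just \emph{system}, is a pair $T=(S,\to)$ in which every state has a successor. The set $S$ may be infinite. A \emph{walk} is a finite non-empty sequence of states joined by transitions, and a \emph{path} is an infinite one. A walk or path is \emph{simple} if it repeats no state. A simple path is a \emph{ray}. A \emph{cycle} is a simple walk together with a transition from its last state to its first. An \emph{assignment} is a map $h:S\to\Sigma$. Under $h$, a walk or path $x_0x_1\cdots$ \emph{carries} the word $h(x_0)h(x_1)\cdots$.

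\subsection{Validity and Correspondence}

\begin{definition}[Validity]
We write $T,s\Vdash\phi$ if, under every assignment, every path from $s$ carries a model of $\phi$. Otherwise $(T,s)$ \emph{refutes} $\phi$. The \emph{validity problem} of a fixed $\phi$ is to decide $T,s\Vdash\phi$, given a finite $T$ and a state $s$.
\end{definition}

The validity problem is always in coNP, as one can guess an assignment and run a model checker.

\begin{definition}[Correspondence]
A formula $\alpha(x)$ over $\to$ and $=$ is a \emph{correspondent} of $\phi$ if, for all $T$ and $s$, we have $T,s\Vdash\phi$ iff $T\models\alpha(s)$.
\end{definition}

The sentence $\forall x\,\alpha(x)$ then expresses validity at all states. We use the following standard facts about LFP \cite{Libkin}. It is closed under negation and nesting, it expresses greatest and simultaneous fixed points, and each of its formulas can be evaluated on finite structures in polynomial time.

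\begin{remark}
The models of \cite{LB} also assign atoms to states, but the minimal assignments used there are sets of paths, and need not come from sets of states. For $p\to Xp$ they yield the condition that a path equals its own tail. The path $ssttt\cdots$ violates this condition, yet satisfies $p\to Xp$ under every assignment to states. We work with assignments to states throughout and do not use the correspondence theorem of \cite{LB}.
\end{remark}

\subsection{Certificates}

From $\phi$ one can compute a B\"uchi automaton that accepts its countermodels \cite{BK}. Let $Q$ be its set of states, $q_0$ its initial state, and $\delta:Q\times\Sigma\to2^Q$ its transition function.

\begin{definition}[Segments and Certificates]
A \emph{segment} is a tuple $(x,p,y,q)\in S\times Q\times S\times Q$. A walk \emph{realizes} it under $h$ if the walk goes from $x$ to $y$ and the automaton has a run from $p$ to $q$ on the word that it carries. A \emph{certificate} at $s$ is a set $\{(s,q_0,y,f),(x,f,y,f)\}$ with $f$ accepting and $y\to x$.
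\end{definition}

\begin{lemma}\label{lem:cert}
If both segments of a certificate at $s$ are realized under one assignment, then $(T,s)$ refutes $\phi$. Conversely, suppose that $(T,s)$ refutes $\phi$ and no ray starts at $s$. Then some certificate at $s$ is realized, under one assignment, by walks $W_1,W_2$ each of which visits every state at most $|Q|$ times.
\end{lemma}

\begin{proof}
If $W_1,W_2$ realize a certificate, the path $W_1W_2^\omega$ carries an accepted word.

For the converse, take an assignment $h$, a path $x_0x_1\cdots$ from $s$, and an accepting run $q_0q_1\cdots$ on its word. Some state occurs infinitely often on the path. Otherwise we would obtain a ray by starting at $s$ and repeatedly moving from a state to the one that follows its last occurrence. Hence some pair $(x_i,q_{i+1})$ recurs infinitely often.

Consider the graph on $S\times Q$ with an edge from $(x,p)$ to $(y,q)$ when $x\to y$ and $q\in\delta(p,h(y))$. By the above, some node $(y,f)$ with $f$ accepting is reachable from $(s,q_1)$ and lies on a cycle. Take a simple walk from $(s,q_1)$ to $(y,f)$, and a cycle listed so that it ends at $(y,f)$. Their projections to $S$ are the required walks.
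\end{proof}

\section{Elastic Formulas for LTL}\label{sec:elastic}

In this section we define elastic formulas, show how to recognize them, and give the main examples.

\subsection{Lassos}

For $m\geq0$ and $n\geq1$, the \emph{lasso} $L_{m,n}$ is the system $0\to1\to\cdots\to m+n-1\to m$, with distinguished state $0$. It refutes $\phi$ iff $\phi$ has a countermodel $uv^\omega$ with $|u|=m$ and $|v|=n$. Consequently,
\begin{equation}\label{eq:unroll}
\text{if $L_{m,n}$ refutes $\phi$, $m\leq m'$ and $n\mid n'$, then $L_{m',n'}$ refutes $\phi$.}
\end{equation}

\begin{lemma}[Periodicity]\label{lem:period}
From $\phi$ one can compute $M,d\geq1$ with the following property. Whether $L_{m,n}$ refutes $\phi$ is unaffected by adding $d$ to $m$ if $m\geq M$, and by adding $d$ to $n$ if $n\geq M$.
\end{lemma}

\begin{proof}
Let the \emph{profile} of a finite word record, for all $p,q\in Q$, whether the word has a run from $p$ to $q$, and whether it has one through an accepting state. The profiles of $u$ and $v$ determine the profile of $uv$ and, for non-empty $v$, whether $uv^\omega$ is accepted. Let $\Pi_n$ be the set of profiles of words of length $n$. Then $\Pi_m$ and $\Pi_n$ determine whether $L_{m,n}$ refutes $\phi$, and $\Pi_n$ determines $\Pi_{n+1}$. Compute $\Pi_1,\Pi_2,\ldots$ until a repetition $\Pi_M=\Pi_{M+d}$ appears.
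\end{proof}

Two formulas are \emph{lasso-equivalent} if the same lassos refute them. This is the same as being valid at the same states of all deterministic systems. Indeed, such a state generates a lasso or a ray, and a ray refutes exactly the formulas that some lasso refutes.

\subsection{Elastic Formulas}

\begin{definition}[Elastic Formulas]
Let $\Per(\phi)$ be the set of $n\geq1$ such that some $L_{m,n}$ refutes $\phi$. The formula $\phi$ is \emph{elastic} if $\Per(\phi)$ is empty or cofinite.
\end{definition}

\begin{lemma}\label{lem:alt}
Suppose $\phi$ is not a tautology, and let $M,d$ be as in Lemma~\ref{lem:period}. Exactly one of the following holds:
\begin{enumerate}[(a)]
\item $\phi$ is elastic, and $L_{m,n}$ refutes $\phi$ for all $m,n\geq M$;
\item $\phi$ is not elastic, and every member of $\Per(\phi)$ shares a prime factor with $d$.
\end{enumerate}
In particular, elasticity is decidable.
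\end{lemma}

\begin{proof}
Suppose some $L_{m_0,n_0}$ with $n_0$ coprime to $d$ refutes $\phi$. Given $m,n\geq M$, we can add multiples of $d$ to them so as to reach $m'\geq m_0$ and a multiple $n'$ of $n_0$. By \eqref{eq:unroll} and Lemma~\ref{lem:period}, $L_{m,n}$ refutes $\phi$, so (a) holds.

Otherwise $d\geq2$, since $\Per(\phi)\neq\emptyset$, and $\Per(\phi)$ omits all numbers coprime to $d$. So (b) holds. To tell the cases apart, test the finitely many lassos with $M\leq m,n<M+d$.
\end{proof}

We recall the Sahlqvist formulas of \cite{LB}. A \emph{boxed} formula is an atom preceded by a possibly empty string of operators $X$ and $G$. A \emph{negative} formula is the negation of a formula without negations. \emph{Untied} formulas are given by $E::=\beta\mid\beta\,U E\mid E\wedge E$, where $\beta$ is boxed or negative. A \emph{Sahlqvist} formula is a conjunction of negated untied formulas. Recall also that $\phi$ is a \emph{safety} formula if every countermodel has a finite prefix all of whose infinite extensions are countermodels.

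\begin{proposition}\label{prop:examples}
The following formulas are elastic:
\begin{enumerate}[(a)]
\item all formulas without $X$;
\item all safety formulas;
\item all Sahlqvist formulas;
\item all formulas $\phi\wedge\psi$, where $\phi$ is elastic and not a tautology, and $\psi$ is arbitrary.
\end{enumerate}
\end{proposition}

\begin{proof}
We may disregard tautologies.

(a) These formulas are invariant under stuttering \cite{BK}. If $u(av)^\omega$ is a countermodel, with $a$ a letter, then so is $u(a^jv)^\omega$ for every $j\geq1$.

(b) There is a countermodel $ua^\omega$. So $1\in\Per(\phi)$, and \eqref{eq:unroll} applies.

(c) Let $w$ satisfy one of the untied formulas $E$ negated in $\phi$. Unfold $E$ along its grammar, choosing a witness position for each Until that is met. This gives finitely many requirements ``$\beta$ holds at position $i$'', all true of $w$, which together imply $E$. A boxed requirement says that an atom holds at one position, or at all positions from some point on. So the least word $w'$ meeting the boxed requirements is eventually constant. It is letterwise included in $w$, so it also meets the negative requirements. Thus $w'$ is a countermodel of $\phi$, and $1\in\Per(\phi)$.

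(d) We have $\Per(\phi)\subseteq\Per(\phi\wedge\psi)$.
\end{proof}

\section{Correspondence Theorem}\label{sec:corr}

We now construct the correspondents. Until Theorem~\ref{thm:main}, $\phi$ is elastic and not a tautology, and $M$ is as in Lemma~\ref{lem:alt}(a). The proof divides systems into two kinds. Those of the first kind have enough room to refute $\phi$ outright. In the others, a refutation can be assembled from parts that have descriptions of bounded size.

\subsection{Wide Systems}

\begin{definition}[Wide Systems]
The pair $(T,s)$ is \emph{wide} if there is a path $x_0x_1\cdots$ from $s$ such that $x_i=x_j$ with $i<j$ implies $i\geq M$ and $j-i\geq M$.
\end{definition}

\begin{lemma}\label{lem:wide}
Every wide pair refutes $\phi$. Wideness is defined by an LFP formula $\mathit{Wide}(x)$, computable from $M$.
\end{lemma}

\begin{proof}
If the path in the definition is a ray, it can carry any countermodel. Otherwise its first repetition closes a copy of some $L_{m,n}$ with $m,n\geq M$. A refuting assignment on this copy extends to $T$.

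The pair $(T,s)$ is wide iff there is a simple walk $x_0\cdots x_{M-1}$ from $s$ that belongs to the greatest relation $Y$ satisfying
\[
Y(y_1,\ldots,y_M)\ \Rightarrow\ \exists y\,\bigl(y_M\to y\ \wedge\ y\notin\{x_0,\ldots,x_{M-1},y_2,\ldots,y_M\}\ \wedge\ Y(y_2,\ldots,y_M,y)\bigr).
\]
This is a greatest fixed point with parameters $x_0,\ldots,x_{M-1}$.
\end{proof}

If $(T,s)$ is not wide, then no ray starts at $s$. Moreover,
\begin{equation}\label{eq:narrow}
\text{if $v_0\cdots v_l$ is a simple walk from $s$ and $v_l\to v_i$, then $i<M$ or $l-i+1<M$.}
\end{equation}

\subsection{A Calculus of Partial Refutations}

Put $K=4M|Q|+2$. For $I,O,Z\subseteq S$, let $H(I,O,Z)$ be the set of states that lie on a walk from $I$ to $O$ avoiding $Z$. A \emph{region} is a singleton, or a set $H(I,O,Z)$ with $|I|,|O|,|Z|\leq K$. The empty set is a region.

\begin{definition}[Judgements]
A \emph{judgement} is a pair $(D,\Gamma)$, where $D$ is a region and $\Gamma$ is a set of at most $K$ segments. It is \emph{true} if there is one assignment under which every member of $\Gamma$ is realized by a walk inside $D$.
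\end{definition}

Given segments $(x_i,p_{i-1},y_i,p_i)$ for $1\leq i\leq r$, with $r\geq1$ and $y_i\to x_{i+1}$ for $i<r$, their \emph{composite} is $(x_1,p_0,y_r,p_r)$. Judgements are derived by three rules.
\begin{enumerate}[label=(R\arabic*)]
\item Derive $(D,\emptyset)$.
\item Derive $(\{v\},\Gamma)$ if, for some $a\in\Sigma$, every member of $\Gamma$ has the form $(v,p,v,q)$ with $q\in\delta(p,a)$.
\item From $(D_1,\Gamma_1)$ and $(D_2,\Gamma_2)$ derive $(D,\Gamma)$, provided that $D_1,D_2$ are disjoint subsets of $D$ and every member of $\Gamma$ is a composite of members of $\Gamma_1\cup\Gamma_2$.
\end{enumerate}

\begin{lemma}\label{lem:calculus}
Every derivable judgement is true. One can compute an LFP formula $\mathit{Der}(x)$ that holds of $s$ iff some judgement $(D,\Gamma)$, with $\Gamma$ a certificate at $s$, is derivable.
\end{lemma}

\begin{proof}
Rules (R1) and (R2) give true judgements. In (R3), the assignments for the premises matter only on the disjoint sets $D_1$ and $D_2$, so they can be merged. Composites are then realized by concatenating walks.

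A judgement is described by a tuple of states of bounded length, together with one of finitely many \emph{shapes}. The shape records the kind of region, the numbers of its parameters, the number of segments, and their automaton states. Introduce a relation variable for each shape.

Membership in a region is an LFP formula in its parameters. Hence so are inclusion and disjointness of regions. In a composite we may delete the part between two occurrences of the same segment, so at most $2K$ factors are needed. The condition on $\Gamma$ in (R3) is therefore first-order. None of these side conditions mentions the new relation variables. The rules thus form a simultaneous positive induction, whose least fixed point consists of the descriptions of derivable judgements. Finally, being a certificate at $x$ is a first-order condition.
\end{proof}

\subsection{Main Lemma}

\begin{lemma}[Main Lemma]\label{lem:mainlemma}
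If $(T,s)$ refutes $\phi$ and is not wide, then $T\models\mathit{Der}(s)$.
\end{lemma}

\begin{proof}
Fix an assignment $h$ and walks $W_1,W_2$ as in Lemma~\ref{lem:cert}, together with runs of the automaton witnessing that they realize the certificate. Let $V$ be the finite set of states that they visit.

For $A\subseteq S$, the \emph{pieces} of $A$ are the maximal stretches of $W_1$ and of $W_2$ that lie inside $A$. With the fixed runs, each piece determines a segment. Let $\Gamma(A)$ be the set of these segments. Let $A^\circ$ be the set of states on walks that lie inside $A$ and have both ends in $V$. Then $A^\circ\subseteq A$, and $A\subseteq B$ implies $A^\circ\subseteq B^\circ$. Call $A$ \emph{solved} if $(A^\circ,\Gamma(A))$ is a derivable judgement.

\medskip\noindent
\textit{Step 1: singletons are solved.}
If $v\notin V$, use (R1). Otherwise there are at most $2|Q|\leq K$ visits to $v$. Rule (R2), with $a=h(v)$, derives the set of segments of the individual visits. Rule (R3), with second premise $(\emptyset,\emptyset)$, joins consecutive visits into pieces.

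\medskip\noindent
\textit{Step 2: gluing.}
Call $A$ \emph{guarded} if there is a set $Z$, disjoint from $A$ and of size at most $2M$, such that every walk that avoids $Z$ and has both ends in $A$ lies inside $A$.

In this case $W_i$ visits $Z$ between any two consecutive pieces of $A$. So $A$ has at most $2(2M|Q|+1)=K$ pieces. Let $I$ and $O$ be the sets of their first and last states. We claim that $A^\circ=H(I,O,Z)$. A walk from $I$ to $O$ avoiding $Z$ lies inside $A$ and has its ends in $V$. Conversely, a walk inside $A$ with its ends in $V$ can be prolonged along pieces, backwards to $I$ and forwards to $O$, and it then still avoids $Z$. Thus $(A^\circ,\Gamma(A))$ is a judgement.

Now suppose that $A_1,A_2$ are disjoint subsets of $A$ that cover $A\cap V$. Every piece of $A$ is a concatenation of pieces of $A_1$ and $A_2$, and $A_1^\circ,A_2^\circ$ are disjoint subsets of $A^\circ$. By (R3),
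\begin{equation}\label{eq:glue}
\text{if $A$ is guarded and such sets $A_1,A_2$ are solved, then $A$ is solved.}
\end{equation}

\medskip\noindent
\textit{Step 3: finding guards.}
Let $P$ be a simple walk from $s$, or the empty sequence. Let $R(P)$ be the set of last states of simple walks from $s$ that properly extend $P$. It is disjoint from $P$. Let $Z(P)$ consist of the first $M$ and the last $M$ states of $P$, or of all its states if there are fewer.

Suppose that $x\in R(P)$ and $x\to y$. If $y$ is not on $P$, then $y\in R(P)$. If $y$ is on $P$, then $y\in Z(P)$, by \eqref{eq:narrow} applied to an extension of $P$ ending at $x$. So a walk that starts in $R(P)$ and avoids $Z(P)$ stays in $R(P)$.

Call $A\subseteq R(P)$ \emph{$P$-convex} if every walk inside $R(P)$ with both ends in $A$ lies inside $A$. By the previous paragraph, every $P$-convex set is guarded by $Z(P)$.

\medskip\noindent
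\textit{Step 4: every $P$-convex set $A$ is solved.}
As no ray starts at $s$, there is no infinite sequence of proper extensions of simple walks from $s$. By well-founded induction, we may assume the claim for all proper extensions of $P$. For $P$ itself we use a second induction, on $|A\cap V|$. If this number is zero, (R1) applies.

Otherwise, consider reachability by walks inside $R(P)$. Since $A\cap V$ is finite, it has a member $u$ such that every member of $A\cap V$ reachable from $u$ also reaches $u$. Let $C$ be the strongly connected component of $u$ in $R(P)$. It is $P$-convex, and $C\subseteq A$ by the convexity of $A$. Let $A'$ be the set of states of $A$ that are not reachable from $u$. A walk inside $R(P)$ with both ends in $A'$ lies in $A$, and none of its states is reachable from $u$, because its last state is not. So $A'$ is $P$-convex. As $u\notin A'$, the second induction shows that $A'$ is solved. The sets $A'$ and $C$ are disjoint and cover $A\cap V$. By \eqref{eq:glue}, it remains to show that $C$ is solved.

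Extend $P$ to a simple walk ending at $u$, and cut it at its first state $v$ in $C$. The result is a proper extension $P'$ of $P$ that meets $C$ only in $v$. Since $C$ is strongly connected, $C\setminus\{v\}\subseteq R(P')\subseteq R(P)$. A walk inside $R(P')$ with both ends in $C$ lies in $C$ and avoids $v$. Hence $C\setminus\{v\}$ is $P'$-convex, and it is solved by the first induction. By Step 1 and \eqref{eq:glue}, $C$ is solved.

\medskip
Finally, take $P$ empty and $A=R(P)$, the set of all states reachable from $s$. Its pieces are $W_1$ and $W_2$, so $\Gamma(A)$ is a certificate at $s$. By Step 4, $(A^\circ,\Gamma(A))$ is derivable.
\end{proof}

\subsection{Correspondence Theorem}

\begin{theorem}[Fixed-point Correspondence Theorem]\label{thm:main}
There is an algorithm that decides whether an LTL formula is elastic and, if it is, computes an LFP correspondent of it.
\end{theorem}

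\begin{proof}
Tautologies can be recognized, and correspond to $x=x$. For other formulas, elasticity is decided by Lemma~\ref{lem:alt}. In the elastic case take
\[
\alpha(x)\ =\ \neg\mathit{Wide}(x)\wedge\neg\mathit{Der}(x).
\]
If $\alpha(s)$ fails, then $(T,s)$ refutes $\phi$, either by Lemma~\ref{lem:wide} or by Lemmas~\ref{lem:calculus} and~\ref{lem:cert}. If $(T,s)$ refutes $\phi$, then $\alpha(s)$ fails by Lemma~\ref{lem:mainlemma}.
\end{proof}

Together with Proposition~\ref{prop:examples}, this gives the following.

\begin{corollary}\label{cor:classes}
Every Next-free formula, every safety formula and every Sahlqvist formula has a computable LFP correspondent. The validity problem of each fixed such formula is in P.
\end{corollary}

\subsection{Example}\label{sec:example}

Consider the Sahlqvist formula $\neg(p\wedge\neg XFp)$. It is valid at $s$ iff every path from $s$ returns to $s$. This condition is not first-order, even with a predicate for reachability and even on finite systems.

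To see this, write $x\rightsquigarrow y$ for a chain of $n$ new states leading from $x$ to $y$, and compare
\[
T_1:\ s\rightsquigarrow a,\quad a\rightsquigarrow b,\quad a\rightsquigarrow b,\quad b\rightsquigarrow s;
\qquad
T_2:\ s\rightsquigarrow b,\quad b\rightsquigarrow a,\quad a\rightsquigarrow b,\quad a\rightsquigarrow s.
\]
The condition holds in $T_1$ and fails in $T_2$. Both systems are strongly connected, so the reachability predicate is trivial. For any radius and all large $n$, the structures $(T_1,s)$ and $(T_2,s)$ have equally many neighbourhoods of that radius of each isomorphism type. By Hanf's theorem \cite{Libkin}, each first-order formula fails to distinguish them once $n$ is large.

\section{Formulas That Are Not Elastic}\label{sec:hard}

We now show that elasticity cannot be dropped from Theorem~\ref{thm:main}, unless P${}={}$NP. There is an obstacle to any hardness proof. By \eqref{eq:unroll}, a single lasso with a long stem and a cycle of suitably divisible length already refutes the formula. So we must control the lengths of the cycles in the systems that we build. We do this by drawing the systems in the plane. We first reduce 3-SAT to a routing problem, and then express the routing problem by a fixed formula.

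\subsection{Networks}

\begin{definition}[Networks]
A \emph{network} is a finite digraph with the following data.
\begin{itemize}
\item A source $z$, with no predecessors and exactly two successors $a,b$, and a sink $z'$, with exactly two predecessors $a',b'$. The sink is the only vertex without successors. Vertices other than $z,z'$ are \emph{inner}.
\item A set $\sigma(v)\subseteq\{1,2,3,4\}$ for each inner vertex, with $\sigma(a)=\sigma(a')=\emptyset$, $\sigma(b)=\{2,3,4\}$ and $\sigma(b')=\{1,3,4\}$.
\item An integer weight $\rho(uv)$ for each edge $uv$, and an integer $\rho_i(v)$ whenever $i\in\sigma(v)$.
\end{itemize}
A \emph{routing} consists of simple walks $P_1,\ldots,P_4$ from $z$ to $z'$ such that $P_1$ begins with $za$, $P_2$ ends with $a'z'$, and $i,j\in\sigma(v)$ whenever an inner vertex $v$ lies on $P_i$ and $P_j$ with $i\neq j$. The routing is \emph{synchronized} if, whenever $v$ lies on $P_i$ and $i\in\sigma(v)$, the part of $P_i$ up to $v$ has weight $\rho_i(v)$.
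\end{definition}

The set $\sigma(v)$ only says which walks may share $v$. Any one walk may use $v$ on its own.

\begin{lemma}\label{lem:network}
From a 3-CNF formula $\Phi$ one can compute in polynomial time a network such that:
\begin{enumerate}[label=(N\arabic*)]
\item every cycle has weight $\pm1$, and every simple walk from $z$ to $z'$ has weight $0$;
\item if there is a routing, then $\Phi$ is satisfiable;
\item if $\Phi$ is satisfiable, then there is a synchronized routing.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Phi$ have $n$ variables and $m$ clauses. We draw four \emph{tracks} from $z$ to $z'$ with directed polygonal arcs, and make every crossing a vertex. Place $z,b,b',z'$ on the horizontal axis at $-2,-1,n+6,n+7$, and draw the edges $zb$ and $b'z'$ straight.

\medskip\noindent
\textit{Tracks 3 and 4.}
Let $r_i=(i,0)$ for $1\leq i\leq n+1$. Join $r_i$ to $r_{i+1}$ by two \emph{arms}, each made of two straight segments, with bends at $(i+\frac12,m+2)$ and $(i+\frac12,m+3)$ respectively. Label the arms by the $i$th variable and its negation. Track 3 consists of these arms and the straight edges $zb$, $br_1$, $r_{n+1}b'$, $b'z'$.

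Let $c_j=(0,j)$ for $1\leq j\leq m+1$. Join $c_j$ to $c_{j+1}$ by three arms, with bends at $(n+2,j+\frac12)$, $(n+3,j+\frac12)$ and $(n+4,j+\frac12)$. Label them by the literals of the $j$th clause. Track 4 consists of these arms, the straight edges $zb$, $bc_1$, $b'z'$, and an edge from $c_{m+1}$ to $b'$ with bends at $(1,m+4)$ and $(n+5,m+4)$.

Every arm of track 3 crosses every arm of track 4, and there are no other crossings. For each arm of track 4, choose one of its crossings with the arm of track 3 that bears the complementary literal, and give it $\sigma=\emptyset$. We call these crossings \emph{conflicts}. The other crossings get $\sigma=\{3,4\}$, and the vertices $r_i,c_j$ get $\sigma=\emptyset$. The edges of the resulting plane graph, except $zb$ and $b'z'$, are called \emph{old}.

\medskip\noindent
\textit{Tracks 1 and 2.}
These will prevent $P_3$ and $P_4$ from changing track. Choose an odd number of vertical lines strictly between $b$ and $b'$, avoiding all vertices and bends, so that every old edge is crossed by one of them. Let $\gamma$ be the arc that runs down the leftmost line, up the next, and so on, turning below and above the drawing. It starts at the top left and ends at the bottom right.

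Replace $\gamma$ by two close parallel copies, the \emph{rails}. Track 1 goes from $z$ through $a$ to the start of $\gamma$, follows the first rail, and continues to $b'$ and $z'$. Track 2 goes from $z$ to $b$, passes below $\gamma$ to its end, follows the second rail backwards, and passes above $\gamma$ through $a'$ to $z'$. All arcs at $z,b,b',z'$ are drawn moving to the right. Away from the old edges, we let the rails cross each other wherever this is needed to ensure that:
\begin{itemize}
\item at each crossing of an old edge with $\gamma$, the edge meets the first rail before the second;
\item the first rail is on the left at the start of $\gamma$ and on the right at its end, so that the four connecting arcs cross nothing.
\end{itemize}

Along $\gamma$ we thus meet a sequence of \emph{stations}, numbered $1,\ldots,g$. Station $j$ has a vertex $u_j$ on the first rail and a vertex $u'_j$ on the second, and is of one of two kinds.
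\begin{itemize}
\item At a \emph{twist} the rails cross, so $u_j=u'_j$. We put $\sigma(u_j)=\{1,2\}$.
\item At a \emph{rung} an old edge of track $i\in\{3,4\}$ crosses the rails, so $u_j\to u'_j$. We put $\sigma(u_j)=\{1,i\}$ and $\sigma(u'_j)=\{2,i\}$.
\end{itemize}
Subdivide the rails by \emph{private} vertices $x_j,x'_j$ with $\sigma=\emptyset$, where $x_0=a$ and $x'_0=a'$, so that tracks 1 and 2 become
\[
z,\ x_0,\ u_1,\ x_1,\ \ldots,\ u_g,\ x_g,\ b',\ z'
\qquad\text{and}\qquad
z,\ b,\ x'_g,\ u'_g,\ \ldots,\ x'_1,\ u'_1,\ x'_0,\ z'.
\]

\medskip\noindent
\textit{Proof of (N2).}
Take a routing. We show by induction that $P_1$ contains $x_j$ and $P_2$ contains $x'_j$. This holds for $j=0$. Suppose it holds for $j-1$. Then $P_1$ contains $u_j$, the only successor of $x_{j-1}$, and $P_2$ contains $u'_j$, the only predecessor of $x'_{j-1}$.

Besides $x_j$, the vertex $u_j$ has one successor. It is $x'_{j-1}$ at a twist and $u'_j$ at a rung. In both cases it lies on $P_2$ and its set $\sigma$ omits $1$. So $P_1$ continues to $x_j$. Likewise, besides $x'_j$, the vertex $u'_j$ has one predecessor, namely $x_{j-1}$ or $u_j$. It lies on $P_1$ and its set $\sigma$ omits $2$. So $P_2$ comes from $x'_j$.

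Hence $P_1$ and $P_2$ are tracks 1 and 2. The walks $P_3$ and $P_4$ must avoid all private vertices, so between $b$ and $b'$ they consist of whole old edges. Every old edge of track 4 contains a vertex of $P_1$ with $\sigma=\{1,4\}$, so $P_3$ stays in track 3. Symmetrically, $P_4$ stays in track 4. Make the literals on the arms of $P_3$ true. Since $P_3$ and $P_4$ share no conflict, $P_4$ selects a true literal in every clause.

\medskip\noindent
\textit{Weights and proof of (N1).}
At each vertex $v$, the directions of travel of all incident edges lie in an open half-plane. This is clear at crossings and at private vertices. At $z,b,b',z'$ and the $r_i$ all edges move to the right, and at the $c_j$ they all move upwards. Choose a real angle $\theta_v$ at distance less than $\pi/2$ from all these directions. Take $\theta_v=0$ at $z,b,b',z',r_i$, and $\theta_v=\pi/2$ at $c_j$.

For an edge $uv$, let $\tau(uv)$ be the total signed angle through which one turns when starting in direction $\theta_u$, following the edge, and finishing in direction $\theta_v$. Each single turn is measured in $(-\pi,\pi)$. Define the integer
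\[
\rho(uv)=\bigl(\theta_u+\tau(uv)-\theta_v\bigr)/2\pi .
\]
When a walk passes through $v$, the turns to and from $\theta_v$ are both smaller than $\pi/2$ in absolute value. They therefore add up to the actual turn of the walk at $v$.

The turning angles of a simple closed polygon sum to $2\pi$ if it is traversed anticlockwise, and to $-2\pi$ otherwise \cite{Hopf}. Since all crossings are vertices, every cycle is such a polygon and has weight $\pm1$. Now take a simple walk from $z$ to $z'$. It lies between the vertical lines through $z$ and $z'$. Prolong it horizontally at both ends, and close it above the drawing with four left turns through right angles. The resulting polygon is simple and anticlockwise, and the four new turns contribute $2\pi$. So the walk has weight $0$.

\medskip\noindent
\textit{Proof of (N3).}
An arm of track 3 moves to the right throughout, so its turns cancel and its weight is $0$. The same holds for the arms of track 4, which move upwards. Hence, for each $i$, all walks from $z$ to a vertex $v$ inside track $i$ have the same weight. If $i\in\sigma(v)$, then $v$ lies on track $i$, and we let $\rho_i(v)$ be this weight.

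Given a satisfying truth assignment, let $P_1,P_2$ be tracks 1 and 2. Let $P_3$ follow the arms of the true literals, and let $P_4$ follow the arm of one true literal in each clause. No conflict lies on both $P_3$ and $P_4$, and all other shared vertices are permitted by $\sigma$. This is a synchronized routing.

The drawing has polynomially many segments, and rational coordinates of polynomial bit length suffice. So the network and its weights are computable in polynomial time.
\end{proof}

\subsection{From Networks to Transition Systems}

Next we express routings by a single periodic word. A position in the word is read modulo three coprime numbers. The first residue says what may be shared at the current vertex, the second identifies the current walk, and the third records its weight.

\begin{lemma}\label{lem:word}
Given $d\geq2$, one can compute a multiple $N$ of $d$ and a word $w$ of period $N$, in which some letter occupies exactly one residue class modulo $N$, with the following property. From a 3-CNF formula $\Phi$ one can compute in polynomial time a finite system $T_\Phi$ with a state $z$ such that:
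\begin{enumerate}[(a)]
\item every cycle of $T_\Phi$ has length $\pm1$ modulo $d$;
\item $\Phi$ is satisfiable iff some path from $z$ carries $w$ under some assignment.
\end{enumerate}
\end{lemma}

\begin{proof}
\textit{The word.}
Choose $k\geq4$ coprime to $d$, and $\ell\geq2^{kd}$ coprime to $kd$. Put $N=\ell kd$. We identify a residue modulo $N$ with its triple of coordinates $(e,j,c)\in\Z_\ell\times\Z_k\times\Z_d$. List all subsets of $\Z_k\times\Z_d$, with repetitions allowed, as $\lambda_0,\ldots,\lambda_{\ell-1}$, where $\lambda_0$ is the full set. At a position with coordinates $(e,j,c)$, the word $w$ has the letter
\[
(e,*)\quad\text{if }(j,c)\in\lambda_e,\qquad\qquad (e,j,c)\quad\text{otherwise.}
\]
Letters are encoded by distinct sets of atoms. Since some $\lambda_e$ is empty, some letter occupies exactly one residue class. Moreover,
\begin{equation}\label{eq:share}
\text{distinct residues $(e,j,c)$ and $(e,j',c')$ have the same letter iff $(j,c),(j',c')\in\lambda_e$.}
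\end{equation}

\medskip\noindent
\textit{The system.}
Take the network of Lemma~\ref{lem:network}. Add $kd-4$ \emph{spare} inner vertices $v$, each with $\sigma(v)=\emptyset$ and with edges $zv$, $vz'$ of weight $0$. Property (N1) is preserved. Put $e(z)=e(z')=0$, and for each inner vertex choose $e(v)$ with
\[
\lambda_{e(v)}=\{(i \bmod k,\ (i+\rho_i(v))\bmod d) : i\in\sigma(v)\}.
\]
Replace each edge $uv$ by four parallel chains through new states. Their common length lies between $2$ and $N+1$ and has coordinates
\[
\bigl(e(v)-e(u),\ \varepsilon,\ \varepsilon+\rho(uv)\bigr),
\]
where $\varepsilon=1$ if $u=z$ and $\varepsilon=0$ otherwise. Finally, identify $z'$ with $z$. The result is $T_\Phi$.

By (N1), the length of a cycle has coordinates $(0,1,1)$ if the cycle contains $z$, and $(0,0,\pm1)$ otherwise. This proves (a). Also, a path that starts at $z$ at time $0$ can visit a network vertex $v$ only at times with first coordinate $e(v)$.

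\medskip\noindent
\textit{From a routing to a path.}
Suppose $\Phi$ is satisfiable, and take a synchronized routing. Follow $P_1,\ldots,P_4$ in turn, using the $i$th copy of each edge for $P_i$. Then go through each spare vertex once. These $kd$ cycles have total length $0$ modulo $N$. Repeat them for ever.

We check that $w$ requires only one letter at each state. At $z$ the letter is always $(0,*)$. An inner vertex $v$ on several $P_i$ is visited at times $(e(v),i,i+\rho_i(v))$ with $i\in\sigma(v)$, so its letter is always $(e(v),*)$. Every other state is visited in at most one residue class. Hence there is an assignment under which the path carries $w$.

\medskip\noindent
\textit{From a path to a routing.}
Suppose a path from $z$ carries $w$. Cut it at its visits to $z$ into \emph{passes}, numbered $J=1,2,\ldots$.

No state repeats within a pass. Otherwise the first state to repeat would be an inner vertex $v$, as the new states have unique predecessors. The two visits would enclose a cycle avoiding $z$, so their times would differ by $(0,0,\pm1)$. But $\lambda_{e(v)}$ contains at most one pair with a given first component, which contradicts \eqref{eq:share}.

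Every pass is therefore finite and follows a simple walk from $z$ to $z'$. Pass $J$ visits an inner vertex $v$ at time $(e(v),J,J+r)$, where $r$ is the weight of its walk up to $v$.

Consider the passes $1,\ldots,kd$. If two of them have the same first edge $zv$, they have the same $r$ at $v$. The same is true if they have the same last edge $vz'$, because their total weight is $0$. In either case they visit $v$ at different times modulo $N$. By \eqref{eq:share}, each of the edges $za$, $a'z'$, and $zv$ with $v$ spare, is used by at most one of these passes. Each of $zb$ and $b'z'$ is used by at most three.

Since $(kd-4)+1+3=kd$, exactly one pass uses $za$ and exactly three use $zb$. By \eqref{eq:share}, the latter have $J\equiv2,3,4\pmod k$. Of these four passes, exactly three must use $b'z'$, and they have $J\equiv1,3,4\pmod k$. So the pass through $za$ has $J\equiv1$, and the one with $J\equiv2$ ends with $a'z'$.

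Let $P_i$ be the walk of the pass with $J\equiv i$ among these four. If $P_i$ and $P_j$ with $i\neq j$ share an inner vertex $v$, their times at $v$ differ modulo $k$. Then \eqref{eq:share} gives $i,j\in\sigma(v)$. So we have a routing, and $\Phi$ is satisfiable by (N2).
\end{proof}

\subsection{Dichotomy Theorem}

\begin{theorem}[Dichotomy]\label{thm:dichotomy}
Let $\phi$ be an LTL formula.
\begin{enumerate}[(a)]
\item If $\phi$ is elastic, then every formula lasso-equivalent to $\phi$ has an LFP correspondent, and its validity problem is in P.
\item If $\phi$ is not elastic, then one can compute a lasso-equivalent formula $\phi'$ whose validity problem is coNP-complete. Unless P${}={}$NP, $\phi'$ has no LFP correspondent, even on finite systems.
\end{enumerate}
\end{theorem}

\begin{proof}
Lasso-equivalence preserves elasticity, so (a) follows from Theorem~\ref{thm:main}.

For (b), take $d$ from Lemma~\ref{lem:alt}(b) and a lasso $L_{m_0,n_0}$ that refutes $\phi$. Replacing $d$ by $dn_0$, we may assume that $n_0\mid d$. Take $N$ and $w$ from Lemma~\ref{lem:word}. Let $\chi$ be a formula whose only model is $\#^{m_0}w$, where $\#$ is a new letter. For each prime $p\mid d$, let $\kappa_p$ be a formula whose only model is $(a_1\cdots a_p)^\omega$, with distinct letters $a_i$. Each of these formulas is written over its own fresh atoms, and ``only model'' refers to those atoms. Put
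\[
\phi'\ =\ \neg\Bigl(\bigl(\neg\phi\wedge\bigvee_{p\mid d}\kappa_p\bigr)\vee\chi\Bigr).
\]

Suppose $L_{m,n}$ refutes $\phi$. Some prime $p\mid d$ divides $n$, so the fresh atoms can be assigned to make $\kappa_p$ true. Hence $L_{m,n}$ refutes $\phi'$. Conversely, suppose $L_{m,n}$ refutes $\phi'$. Then it refutes $\phi$, or it carries a model of $\chi$. In the second case $m\geq m_0$, because $\#$ occurs only finitely often. Also $N\mid n$, because some letter of $w$ occupies a single residue class. By \eqref{eq:unroll}, $L_{m,n}$ refutes $\phi$ in this case too. So $\phi$ and $\phi'$ are lasso-equivalent.

Given $\Phi$, add to $T_\Phi$ a chain of $m_0$ new states leading to $z$. Let $s$ be its first state, or $z$ itself if $m_0=0$. No path of this system carries a model of any $\kappa_p$. Its first repetition would close a cycle of length divisible by $p$, contrary to Lemma~\ref{lem:word}(a). Hence $\phi'$ is refuted at $s$ iff some path from $s$ can carry $\#^{m_0}w$. By Lemma~\ref{lem:word}(b), this happens iff $\Phi$ is satisfiable. So the validity problem of $\phi'$ is coNP-complete. An LFP correspondent would put it in P.
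\end{proof}

A formula with a single model is a safety formula. Applying Lemma~\ref{lem:word} with $d=2$ and negating the formula that describes $w$, we obtain a counterpart to Corollary~\ref{cor:classes}.

\begin{corollary}
There is a safety formula whose negation has a coNP-complete validity problem.
\end{corollary}

\section{First-order Correspondents}\label{sec:fo}

It remains to determine when the fixed points can be dispensed with. Here the lassos give an exact answer for each individual formula.

\begin{theorem}[First-order Correspondence Theorem]\label{thm:fo}
For an LTL formula $\phi$ that is not a tautology, the following are equivalent:
\begin{enumerate}[(a)]
\item $\phi$ has a first-order correspondent;
\item $\phi$ has a first-order correspondent on finite systems;
\item all but finitely many lassos refute $\phi$.
\end{enumerate}
It is decidable whether an LTL formula has a first-order correspondent. If it has one, a universal one can be computed.
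\end{theorem}

\begin{proof}
Clearly (a) implies (b).

\medskip\noindent
(b)$\Rightarrow$(c). Let $\alpha(x)$ be a correspondent on finite systems. By Gaifman locality \cite{Libkin}, there is $r\geq1$ such that $\alpha$ does not distinguish two elements of a structure whose pointed neighbourhoods of radius $r$ are isomorphic. Distances here ignore the direction of transitions.

Suppose that some $L_{m,n}$ with $m+n>4r$ does not refute $\phi$. By \eqref{eq:unroll}, some $L_{m',n'}$ with $m'>r$ does refute it. If $m<r$, add to the second lasso a chain of $r-m$ new states leading into its state $m$. The new states are unreachable from $0$, so $\phi$ is still refuted there. In the disjoint union of the two systems, the two initial states have isomorphic neighbourhoods of radius $r$. But $\phi$ is valid at exactly one of them, a contradiction.

\medskip\noindent
(c)$\Rightarrow$(a). Choose $B\geq1$ such that all lassos with at least $B$ states refute $\phi$. Suppose a simple walk with $B$ states starts at $s$, and prolong it to a path. This path is a ray, or its first repetition closes a lasso with at least $B$ states. In both cases $(T,s)$ refutes $\phi$.

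Now suppose that there is no such walk and that $(T,s)$ refutes $\phi$. By Lemma~\ref{lem:cert}, there is a refuting path $W_1W_2^\omega$ such that $W_1W_2$ visits each state at most $c=2|Q|$ times.

We use the following bound. If all simple walks from a vertex $x$ of a digraph have at most $j$ vertices, then a walk from $x$ that visits each vertex at most $c$ times has fewer than $(c+1)^j$ entries. For $j=1$ this is clear. For $j>1$, cut the walk into at most $c$ blocks, each consisting of $x$ followed by a possibly empty walk that avoids $x$. Apply the induction hypothesis to the successors of $x$ in the digraph without $x$. Each block has at most $(c+1)^{j-1}$ entries, and the bound follows.

Thus $(T,s)$ refutes $\phi$ iff one of the following holds:
\begin{itemize}
\item a simple walk with $B$ states starts at $s$;
\item some path $W_1W_2^\omega$ from $s$, with $|W_1W_2|<(c+1)^B$, can carry a countermodel.
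\end{itemize}
Whether such a path can carry a countermodel depends only on $|W_1|$, $|W_2|$ and the equalities among their entries. There are finitely many such patterns, and each can be tested. So refutation is expressed by a computable existential formula, whose negation is the correspondent.

\medskip
By Lemma~\ref{lem:period}, (c) holds iff $\phi$ is refuted by every $L_{m,n}$ with $m,n<M+d$ and $\max(m,n)\geq M$. This is decidable, and in that case we can take $B=2M$. Tautologies correspond to $x=x$.
\end{proof}

\section{Conclusions}

We have shown that the validity of an elastic LTL formula is a fixed-point property of the transition relation, and that the defining formula can be computed. This covers the whole Next-free fragment and all safety formulas, as well as the Sahlqvist formulas of \cite{LB}. Unless P${}={}$NP, the elastic formulas form the largest class that is closed under lasso-equivalence and whose members all have LFP correspondents. The existence of a first-order correspondent is decidable without any such assumption.

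Theorem~\ref{thm:dichotomy} classifies formulas only up to lasso-equivalence, and an individual non-elastic formula may still be tractable. For example, $F(p\leftrightarrow Xp)$ is valid at a state of a finite system iff no even cycle is reachable from it. This can be tested in polynomial time by \cite{RST,McCuaig}. A classification of individual formulas would have to cover the problems of finding a directed cycle of length divisible by a fixed number, which are surveyed in \cite{Amarilli}. We leave such a classification open, together with the question whether the existence of an LFP correspondent is decidable.

\end{document}
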